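# Globally Convergent Asymmetric Losses for Learning with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric and asymmetric losses have noise-tolerant minimizers, but gradient training often fails to reach them. The Active Passive Loss (APL) and the Joint Asymmetric Loss (JAL) reduce this underfitting by including Normalized Cross Entropy (NCE), which experiments suggest cannot be replaced. We prove why. With at least three classes, stochastic gradient descent on these bounded, nonconvex losses learns the clean classifier in polynomially many steps under uniform label noise. This holds for every input distribution and every kernel model that can represent the clean one-hot labels, and it extends to wide two-layer ReLU networks. Without NCE, or with two classes, training can collapse permanently to one class even on clean data. We also show that APL and JAL can lose a class under asymmetric noise of any positive rate. We repair this with the Truncated Normalized Loss, which converges globally under arbitrary instance-dependent noise of rate bounded below 1/2. Finally, a fixed variant of this loss needs no early stopping: on a large enough sample, gradient flow reaches zero test error and keeps it forever, even when the model can fit every wrong label.

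## 1. Introduction

The theory of robust losses is mostly a theory of minimizers. Symmetric losses [2] and asymmetric losses [3] are designed so that label noise does not move the minimizer of the risk. The standard examples are bounded and nonconvex in the logits, so training need not find that minimizer. In practice they often underfit.

Ma et al. [4] therefore asked for losses that are both robust and sufficient for learning. Their Active Passive Loss (APL) combines Normalized Cross Entropy (NCE) with Mean Absolute Error (MAE). Wang et al. [1] replaced MAE by the Asymmetric Mean Square Error (AMSE) and obtained the Joint Asymmetric Loss (JAL). They also reported that NCE, or its focal variant, appears to be irreplaceable: substituting an asymmetric active loss for it does not work. Their theory concerns minimizers only. It does not say whether these losses can be optimized, or what is special about NCE.

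We answer both questions. Our starting point is an exact formula for the derivative of NCE along a straight line from the current logits to a confident correct prediction. The formula shows that NCE keeps a polynomially large signal on confident mistakes when there are at least three classes. It also shows where non-uniform noise reverses that signal, and how to prevent this. Our contributions are as follows.

- **Sufficient learning.** Under uniform noise, stochastic gradient descent (SGD) on APL or JAL reaches clean error $\tilde O(T^{-1/2})$ in $T$ steps, with no dependence on the dimension. The only restriction on JAL is the asymmetric condition of [1] (Theorems 4.1 and 4.3, Corollary 5.1).
- **The need for NCE.** MAE, AMSE, the smooth asymmetric losses of [3], and their sums can collapse to one class forever (Theorem 4.4).
- **Instance-dependent noise.** APL and JAL can fail under pair flips (Theorem 4.5). A new active passive loss converges under all noise of rate bounded below $1/2$ (Theorem 4.6).
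- **No early stopping.** A variant of the new loss learns the clean classifier from zero initialization and never afterwards memorizes a wrong label (Theorem 5.2).

## 2. Related Work

Robust losses were developed in [2, 3, 4, 5, 6], with recent constructions in [7, 8]. Their underfitting has been discussed through gradient sizes and sample weights [4, 6, 9]. Olmin and Lindsten [10] stressed that robust minimizers do not prevent overfitting. We know of no earlier global convergence theorem for NCE, APL or JAL. The closest loss to ours is the Active Negative Loss [5], which also builds a passive term by normalizing cross entropy.

Convergence is known in other settings. Diakonikolas et al. [11] learn binary halfspaces with a sigmoid loss under structured distributions, such as isotropic log-concave ones. The unhinged loss [12] is convex and symmetric, but it can be inaccurate on separable data [13]. Under our representation assumption, the convex hinge loss of [14] also identifies the clean classifier. Our results concern the bounded nonconvex losses used in this field. They also give a property that such convex losses lack, namely resistance to interpolation under unlimited training. For the square loss, Li et al. [15] prove robustness on clustered data with early stopping.

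Tracking the distance to a scaled reference solution is a standard technique. We follow Ji and Telgarsky [16], including their treatment of ReLU activations; see also [17]. The correction term in Section 5.2 uses the idea of trusting confident predictions [18, 19].

## 3. Preliminary

**Problem Definition.** An input $x\in\mathcal X$ is drawn from an arbitrary distribution and has a clean label $y=y(x)\in[K]$. The model outputs logits $z\in\mathbb R^K$ and probabilities $p=\operatorname{softmax}(z)$. Except in Section 5.1, we take $z=\theta\varphi(x)$. Here $\varphi$ maps into the unit ball of a Hilbert space, and $\theta$ has $K$ rows and the Frobenius norm. This covers linear probes and kernel models, including neural tangent kernels. We assume that the model can represent the clean labels:

$$\theta^*\varphi(x)=e_{y(x)}\quad\text{for all }x\in\mathcal X,\qquad \|\theta^*\|\le B. \tag{R}$$

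Note that $B\ge1$. Assumption (R) is stronger than linear separability, but it is natural for overparameterized models. It holds for any labeling of $n$ inputs whose Gram matrix has least eigenvalue $\lambda_0>0$, with $B^2=n/\lambda_0$. It also holds for the Laplace kernel when the classes are disjoint compact sets, since its function space contains all smooth bump functions.

**Label Noise Model.** Let $w_k=\Pr(\tilde y=k\mid x)$, which may depend on $x$. The noise is *uniform with gap* $\gamma>0$ if, at each $x$, all wrong labels are equally likely and $\Delta:=w_y-w_k\ge\gamma$ for $k\ne y$. This includes clean labels and symmetric noise of any rate below $1-1/K$.

**Loss Functions.** Put

$$u_k=-\log p_k,\qquad S=\sum_k u_k,\qquad N_k=u_k/S.$$

For the observed label $j$, NCE is $N_j$, MAE is $2(1-p_j)$, and AMSE is $\frac1K\|ae_j-p\|^2$. For $\alpha>0$ and $\beta\ge0$,

$$L_{\rm APL}=\alpha L_{\rm NCE}+\beta L_{\rm MAE},\qquad L_{\rm JAL}=\alpha L_{\rm NCE}+\beta L_{\rm AMSE}.$$

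The second loss is called JAL-CE in [1]. We write $\ell(z,j)=L(p,j)$ for the loss in the logits, and $\Phi(z)=\sum_jw_j\ell(z,j)$ for its conditional mean. A loss is *asymmetric* on $w$ if this mean is minimized at $p=e_y$. By [1, Theorem 4.1], AMSE is asymmetric exactly when $a(w_y-\max_{k\neq y}w_k)\ge1$.

**Training.** We start from $\theta_0=0$. SGD draws one independent noisy example per step. Gradient flow follows the negative gradient of the noisy risk $\mathbb E\,\Phi(z)$. We measure

$$\operatorname{err}(\theta)=\Pr_x(p_y\le1/2),$$

which is an upper bound on the clean test error.

## 4. Methodology

We first give a condition that implies global convergence, and we verify it for APL and JAL. We then show what fails without NCE or without uniform noise. Finally, we construct a loss for instance-dependent noise.

### 4.1 A Condition for Sufficient Learning

**Definition 4.1 (Descent Condition).** A loss satisfies the descent condition with constants $\kappa,G>0$ if $\|\nabla\ell(z,j)\|\le G$ everywhere and, for all $x$, $z$ and $M\ge4\log K$,

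$$\langle\nabla\Phi(z),\,z-Me_y\rangle\ \ge\ \frac{\kappa M}{4S^2}\,\mathbb I(p_y\le\tfrac12)-GKe^{-M}. \tag{1}$$

The gain on a mistake decays polynomially in the logits, while the error term decays exponentially in $M$.

**Theorem 4.1.** *Let $K\ge3$. Assume (R) and the descent condition, and put $M=4\log(KT)$.*

*(a) SGD with step size $\mu=B/(G\sqrt T)$ satisfies*

$$\frac1T\sum_{t<T}\mathbb E\operatorname{err}(\theta_t)\le\frac{196K^2GB^3M^3}{\kappa\sqrt T}+\frac1T.$$

*(b) If $\ell$ is smooth and $T\ge\max(1,G)$, gradient flow satisfies*

$$\frac1T\int_0^T\operatorname{err}(\theta_t)\,dt\le\frac{196K^2B^4M^3}{\kappa T}.$$

*Proof.* Let $R=MB$, $\bar\theta=\theta_0+M\theta^*$ and $V_t=\|\theta_t-\bar\theta\|^2$. Then $V_0\le R^2$ and $M>4$. Whenever $V_t\le4R^2$, we have $\|z\|\le\|\theta_t-\theta_0\|\le3R$, and hence

$$S\le K(2\|z\|+\log K)\le7KR.$$

(a) Let $\tau$ be the first step with $V_t>4R^2$. Let $g_t$ be the stochastic gradient, and put $X_t=\langle g_t,\theta_t-\bar\theta\rangle$. Then

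$$V_{t+1}\le V_t-2\mu X_t+\mu^2G^2.$$

For $t<\tau$, inequality (1) and $Ke^{-M}\le T^{-1/2}$ give

$$\mathbb E[X_t\mid\theta_t]\ge\frac{\kappa M}{196K^2R^2}\operatorname{err}(\theta_t)-\frac{2G}{\sqrt T}. \tag{2}$$

We have left a spare term $G/\sqrt T$ for use in Section 5.1. Sum over the steps and use $4B+B^2\le R^2$. For $t\le T$ this gives

$$V_{t\wedge\tau}\le2R^2+Y_t-\frac{2\mu\kappa M}{196K^2R^2}\sum_{s<t\wedge\tau}\operatorname{err}(\theta_s), \tag{3}$$

where $Y_t=2\mu\sum_{s<t\wedge\tau}(\mathbb E[X_s\mid\theta_s]-X_s)$ is a martingale.

Before $\tau$ we have $|X_s|\le2GR$. So each increment of $Y$ lies in an interval of length $8BR/\sqrt T$. If $\tau\le T$, then (3) forces $Y_T>2R^2$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-M^2/8}\le1/T$. Taking expectations in (3) at $t=T$ bounds the errors before $\tau$. The remaining steps contribute at most $1/T$ to the average.

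(b) By (1), $\dot V\le2GKe^{-M}\le1/T$. So $V_t\le2R^2$ on $[0,T]$, and the bound on $S$ applies. Integrating

$$\dot V\le-\frac{2\kappa M}{196K^2R^2}\operatorname{err}(\theta_t)+\frac1T$$

gives the claim. *End Proof.*

### 4.2 Active Passive Loss and Joint Asymmetric Loss

Fix $y$ and $M$, and write $\mathsf DF=\langle\nabla F(z),Me_y-z\rangle$. The left side of (1) is $-\mathsf D\Phi$. Define

$$H=\sum_kp_ku_k,\qquad A=H+Mp_y,\qquad Q=M(1-p_y)-H,\qquad \nu_k=(K-1)N_k.$$

Thus $A\ge0$, $A+Q=M$ and $\sum_k\nu_k=K-1$.

**Lemma 4.2.** *For every $z$ and every $k\ne y$,*

$$-\mathsf DN_y=\frac{Q(1-N_y)+A\nu_y}{S},\qquad \mathsf DN_k=\frac{QN_k+A(1-\nu_k)}{S}. \tag{4}$$

*If $K\ge3$ and $M\ge4\log K$, the following also hold.*

1. *$Q\ge-Ke^{-M}$. If $p_y\le1/2$, then $Q\ge M/4$.*
2. *$S\ge K$ and $1-N_y\ge1/S$.*
3. *$\|\nabla N_j\|\le2$ for all $j$, and $\|\nabla\nu_j\|\le3$ whenever $\nu_j\le1$.*

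*Proof.* We have $\nabla u_j=p-e_j$ and $\langle p,z\rangle-z_j=u_j-H$. Therefore

$$\mathsf Du_k=A-u_k\ \ (k\ne y),\qquad \mathsf Du_y=-Q-u_y,\qquad \mathsf DS=(K-1)A-Q-S.$$

Substituting into $\mathsf DN_j=(\mathsf Du_j-N_j\mathsf DS)/S$ gives (4).

For the first claim, use the Gibbs inequality $H+\langle p,v\rangle\le\log\sum_je^{v_j}$ with $v=M(e_y-\mathbf 1)$. It gives $-Q\le\log(1+(K-1)e^{-M})\le Ke^{-M}$. If $p_y\le1/2$, then $Q\ge M/2-\log K\ge M/4$.

For the second claim, the AM–GM inequality gives $S\ge K\log K\ge K$ and

$$S-u_y\ge(K-1)\log(K-1)>1.$$

For the third claim,

$$\nabla N_j=\frac{p-e_j-N_j(Kp-\mathbf 1)}{S} \tag{5}$$

has norm at most $(\sqrt2+KN_j)/K$. When $\nu_j\le1$, we also have $KN_j\le3/2$. *End Proof.*

The bound $1-N_y\ge1/S$ is where the third class matters. With two classes, $1-N_y$ is exponentially small on a confident mistake.

**Theorem 4.3.** *Let $K\ge3$, and let the noise be uniform with gap $\gamma$. Then APL satisfies the descent condition. So does JAL whenever $a\gamma\ge1$. The constants are $\kappa=\alpha\gamma$ and $G=2\alpha+2\beta(a+1)$, where we put $a=1$ for APL.*

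*Proof.* The gradient bound follows from Lemma 4.2, since the softmax Jacobian has norm at most one.

Up to a constant, the NCE term contributes $\alpha\Delta N_y$ to $\Phi$. By Lemma 4.2,

$$-\alpha\Delta\,\mathsf DN_y\ge\frac{\alpha\gamma M}{4S^2}\,\mathbb I(p_y\le\tfrac12)-\alpha Ke^{-M}.$$

For the passive term, let $F$ be a function of $p$ with gradient $f$, and put $v=Me_y-z$. Differentiating the softmax gives

$$\mathsf DF=\sum_{k<l}p_kp_l(f_k-f_l)(v_k-v_l). \tag{6}$$

Write $m_k=z_y-z_k$. Since $p_k\le e^{-m_k}$, we have $p_yp_k(m_k-M)\le e^{-M}$.

Up to a constant, AMSE contributes $\frac\beta K\|p-a\Delta e_y\|^2$. So $f=\frac{2\beta}K(p-a\Delta e_y)$. A pair in (6) that does not contain $y$ is nonpositive, because $(p_k-p_l)(z_l-z_k)\le0$. The pair $\{y,k\}$ contributes

$$\frac{2\beta}K\,(a\Delta-p_y+p_k)\,p_yp_k(m_k-M).$$

The asymmetric condition $a\Delta\ge1$ places the bracket in $[0,a+1]$. Hence $\mathsf DF\le2\beta(a+1)e^{-M}$.

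For MAE we have $f=-2\beta\Delta e_y$, and (6) gives $\mathsf DF\le2\beta Ke^{-M}$. Combining either bound with the NCE bound proves (1). *End Proof.*

By Theorem 4.1, APL and JAL therefore reach clean error $\epsilon$ from $\tilde O\big(K^4G^2B^6/(\alpha\gamma\epsilon)^2\big)$ noisy examples. No warm start, class balance or estimate of the noise rate is used.

### 4.3 Irreplaceability of NCE

We now show that smooth losses have no such guarantee. Consider class frequencies $\pi=(\pi_1,\pi',\dots,\pi')$ with $\pi'>0$. A smooth loss that is asymmetric on $\pi$ can treat the smaller classes as label noise.

**Theorem 4.4.** *Let $K\ge2$. Suppose that $L$ is invariant under permutations of the classes, is $C^1$ on the closed simplex, and is $C^2$ in its interior. Suppose that both $L(\cdot,1)$ and $\sum_k\pi_kL(\cdot,k)$ have negative derivative everywhere along the closed segment from $\mathbf 1/K$ to $e_1$. Then there is a noise-free distribution with class frequencies $\pi$ that satisfies (R), and on which gradient flow predicts class 1 for every input at all sufficiently large times.*

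*Proof.* Take one input per class, with features $\varphi_1=e_1$ and $\varphi_k=se_1+\varepsilon e_k$ for $k\ge2$. We choose $s>1$ and $\varepsilon>0$ below. The features are linearly independent, so (R) holds. Dividing them by a common constant only rescales time.

The logits have the form $z^1=b$ and $z^k=sb+v^k$, where

$$\dot b=-\pi_1\nabla\ell(b,1)-s\pi'\sum_{k\ge2}\nabla\ell(z^k,k),\qquad \dot v^k=-\varepsilon^2\pi'\nabla\ell(z^k,k).$$

By symmetry and uniqueness, $b_2=\dots=b_K$. The entries of $b$ sum to zero, so $m:=b_1-b_2=\frac K{K-1}b_1$. Define

$$h_1(m)=-e^m\pi_1\,\partial_1\ell(me_1,1),\qquad h(m,v)=e^m\pi'\sum_{k\ge2}\partial_1\ell(me_1+v^k,k).$$

We have $\partial_1\ell(z,k)=p_1\sum_{l\ge2}p_l\langle\nabla L(p,k),e_1-e_l\rangle$. It follows that $h_1$ and $h$ extend continuously to $m=\infty$. The hypotheses say that $h_1(m)>\max\{0,h(m,0)\}$ on $[0,\infty]$. By compactness, there are $s>1$ and $c,r>0$ such that

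$$h_1(m)-s\max\{0,h(sm,v)\}\ge c$$

for all $m\ge0$, whenever every $\|v^k\|\le r$.

While the $v^k$ stay in this range,

$$\dot m=\tfrac K{K-1}\,e^{-m}\big[h_1(m)-se^{-(s-1)m}h(sm,v)\big]\ge ce^{-m}.$$

Since $L$ is $C^1$ on the closed simplex, we also have

$$\|\dot v^k\|\le C\varepsilon^2e^{-sm}\le(C/c)\,\varepsilon^2e^{-(s-1)m}\,\dot m,$$

with $C$ independent of $\varepsilon$. Integrating gives $\|v^k\|\le C\varepsilon^2/(c(s-1))$, which is less than $r$ for small $\varepsilon$. So the $v^k$ never leave the range, and $m\to\infty$. *End Proof.*

For MAE, the theorem applies whenever $\pi_1>1/K$. For AMSE, it applies whenever $a(\pi_1-1/K)>1-1/K$. With the CIFAR-10 values $K=10$ and $a=30$ of [1], accuracy on clean data can thus stay at 14% forever. For $\pi_1$ close to one, the theorem also covers the losses AGCE and AUL of [3], and all positive combinations of these losses. When $K\ge3$, adding any positive multiple of NCE to MAE or AMSE removes the failure, by Theorem 4.3.

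**Two Classes.** When $K=2$, the derivative of $N_1$ with respect to $p_1$ is $-(u_2/p_1+u_1/p_2)/S^2$. It is negative and tends to zero at both endpoints. So NCE is $C^1$ on the closed simplex, and Theorem 4.4 applies to APL and JAL themselves when $\beta>0$ and $a>1$. The assumption $K\ge3$ cannot be dropped.

### 4.4 Failure under Asymmetric Noise

Uniform noise cannot be dropped either. For $w=(1-\eta,\eta,0)$, the weighted NCE approaches its infimum as $p_3\to0$ with any fixed positive ratio $p_1/p_2$. This produces a lasting force against the third class.

**Theorem 4.5.** *Let $K=3$ and $0<\eta<1/2$. Swap labels 1 and 2 with probability $\eta$, and leave label 3 unchanged. Consider APL, or JAL with $a(1-2\eta)\ge1$. There is a distribution on three inputs that satisfies (R), and on which gradient flow misclassifies class 3 at every time $t>0$.*

*Proof.* Give classes 1, 2, 3 the features $(1,0,0)$, $(0,1,0)$, $(1,1,1)$. Give them masses $\bar\pi,\bar\pi,\pi$, where $\bar\pi=(1-\pi)/2$ and $\pi$ is small. The flow is symmetric under exchanging classes 1 and 2.

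Let $b$ be the logits of the first input. Put $m=(b_1+b_2)/2-b_3$ and $g=\nabla\Phi(b)$, where $w=(1-\eta,\eta,0)$. The first two logits of the third input are equal. Let $m'$ be their excess over its last logit, and write its loss gradient as $(f/2,f/2,-f)$. Since the entries of $g$ sum to zero,

$$\dot m=\tfrac32(\bar\pi g_3-\pi f),\qquad \dot m'-\dot m=\tfrac32(\bar\pi g_3-2\pi f),$$

$$\dot b_1-\dot b_2=\bar\pi(g_2-g_1),\qquad \dot b_2-\dot b_3=\bar\pi(g_3-g_2)-\tfrac32\pi f.$$

We show that the region $\Omega=\{b_1\ge b_2\ge b_3,\ m'\ge m\}$ is invariant. It contains the initial point.

Consider the third input at a point of $\Omega$. It has $u_1=u_2\le\log3$, $S\ge1+m'$ and $p_3\le e^{-m'}$. By (5), the NCE part of $f$ is $\alpha[(1-N_3)(1-p_3)+2N_3p_3]/S$. The passive part is $O(p_3)$. Hence

$$|f|\le C/(1+m)^2,$$

with $C$ independent of $\pi$.

Now consider the first input, for which $S\le6(1+m)$. Put $\bar N=\sum_kw_kN_k$. For JAL,

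$$g_k=\frac\alpha S\big[(1-3\bar N)p_k-w_k+\bar N\big]+\frac{2\beta}3\,p_k\big[p_k-aw_k-\|p\|^2+a\langle w,p\rangle\big].$$

For APL, the last term is $2\beta p_k(\langle w,p\rangle-w_k)$. Chebyshev's sum inequality gives $\bar N\le1/3$. Also $\bar N\ge\eta\log2/S$, because $p_2\le1/2$. For JAL we have $a\langle w,p\rangle\ge p_1\ge\|p\|^2$. For both losses it follows that:

- $g_3\ge\alpha\eta\log2/S^2$ throughout $\Omega$;
- $g_2-g_1\ge\alpha(1-2\eta)/S$ when $b_1=b_2$;
- $g_3-g_2\ge\alpha\eta/S$ when $b_2=b_3$.

For small $\pi$, these terms dominate the terms in $\pi f$ uniformly on $\Omega$. So the flow points strictly inward on every face, and $\dot m>0$. Thus $m'\ge m>0$ for all $t>0$. *End Proof.*

### 4.5 Truncated Normalized Loss

Formula (4) locates the problem. For a wrong class $k$, the term $A(1-\nu_k)$ changes sign at $\nu_k=1$. We therefore truncate at exactly this value.

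**Truncated Normalized Loss (TNL):** for a parameter $\lambda\in(0,1)$,

$$L_{\rm TNL}(p,j)=(1-\lambda)\,\psi_j+\lambda\sum_{k\ne j}(1-\psi_k),\qquad \psi_k=\min\{\nu_k,1\}. \tag{7}$$

The first term is active and the second is passive. We take the gradient of $\psi_k$ to be zero when $\nu_k\ge1$.

**Theorem 4.6.** *Let $K\ge3$. Suppose that at every input*

$$w_y\ge\lambda+\gamma\qquad\text{and}\qquad w_k\le\lambda-\gamma\quad(k\ne y) \tag{8}$$

*for some $\gamma>0$. Then TNL is asymmetric, in the sense that $p\to e_y$ along every minimizing sequence of $\Phi$. It also satisfies the descent condition with $\kappa=\gamma$ and $G=3K$.*

*Proof.* Up to a constant,

$$\Phi=(w_y-\lambda)\psi_y+\sum_{k\ne y}(\lambda-w_k)(1-\psi_k), \tag{9}$$

and all coefficients lie in $[\gamma,1]$. This expression is nonnegative and tends to zero along $z=Me_y$ as $M\to\infty$. So every minimizing sequence has $\psi_y\to0$ and $\psi_k\to1$, which gives $u_y/u_k\to0$ for all $k\ne y$. If $u_y$ stayed bounded away from zero on a subsequence, every other $p_k$ would tend to zero, a contradiction. Hence $p\to e_y$.

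The gradient bound follows from Lemma 4.2. To prove (1), apply (4) to each term of (9). Only classes with $\nu_k<1$ contribute, so every term of $-\mathsf D\Phi$ that contains $A$ is nonnegative. The terms that contain $Q$ are nonnegative when $Q\ge0$. When $Q<0$, they sum to at least

$$\frac{K-1}{S}\,Q\Big(1-N_y+\sum_{k\ne y}N_k\Big)\ge-2Ke^{-M}.$$

It remains to find the gain when $p_y\le1/2$. In this case $Q\ge M/4$. Let $l$ be the class with the second largest probability, with ties broken arbitrarily. The $K-1$ classes other than the top class have $\nu$-values summing to less than $K-1$. The smallest of these values is $\nu_l$, so $\nu_l<1$.

If $l=y$, then

$$-\mathsf D\psi_y\ge(K-1)Q(1-N_y)/S\ge Q/S^2.$$

If $l\ne y$, then $u_l\ge\log2$, and

$$\mathsf D\psi_l\ge(K-1)Qu_l/S^2\ge Q/S^2.$$

In both cases $-\mathsf D\Phi\ge\gamma M/(4S^2)$. *End Proof.*

With $\lambda=1/2$, condition (8) covers every instance-dependent noise of rate at most $1/2-\gamma$. No regularity in $x$ is required, and the model need not represent the noisy label probabilities. With $\lambda=1/K$, it covers symmetric noise of every rate below $1-1/K$.

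The passive term has a concrete role here. When $\nu_y\ge1$, the truncated term $\psi_y$ is flat, and all progress comes from the other classes.

## 5. Finite Networks and Finite Datasets

### 5.1 Two-Layer ReLU Networks

Let the inputs be unit vectors, and consider

$$z_k(\theta,x)=\frac1{\sqrt{2m}}\sum_{i=1}^m\big[\langle v_{ki},x\rangle_+-\langle v'_{ki},x\rangle_+\big].$$

All $v_{ki}$ and $v'_{ki}$ are trained. They start at $v_{ki}=v'_{ki}=\zeta_i$, where the $\zeta_i$ are independent standard Gaussian vectors. In place of (R), assume that

$$\mathbb I(y(x)=k)=\mathbb E_\zeta\big[\mathbb I(\langle \zeta,x\rangle>0)\langle b_k(\zeta),x\rangle\big],\qquad \sup_\zeta\sum_k\|b_k(\zeta)\|^2\le B^2.$$

This is a one-hot analogue of the margin assumption in [16].

**Corollary 5.1.** *If $m\ge22^6(MB)^8T^6$, then Theorem 4.1(a) holds for this network with an additional term $T^{-1/2}$. The expectation includes the initialization.*

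*Proof.* Let $J=J(\theta,x)$ be the Jacobian, and let $J_0$ be its initial value. Then $\|J\|\le1$ and $z(\theta_0,x)=0$. Let $\theta^*$ have components $\pm b_k(\zeta_i)/\sqrt{2m}$, with the plus sign for $v_{ki}$. Then

$$\|\theta^*\|\le B,\qquad \mathbb E\|J_0\theta^*-e_y\|\le B/\sqrt m.$$

Put $R=MB$. Let $\omega(x)$ be the supremum of $\|J-J_0\|$ over the ball $\|\theta-\theta_0\|\le3R$. For any $s>0$, a unit changes its activation only if $|\langle \zeta_i,x\rangle|\le s$ or it moves by more than $s$. At most $9R^2/s^2$ units move that far. So $\mathbb E\,\omega^2\le s+9R^2/(2ms^2)$. Taking $s=(R^2/m)^{1/3}$ gives $\mathbb E\,\omega\le3(R^2/m)^{1/6}$.

On the same ball, $\|z-J_0(\theta-\theta_0)\|\le3R\omega$. Hence

$$\|J(\theta-\bar\theta)-(z-Me_y)\|\le7R\omega+M\|J_0\theta^*-e_y\|.$$

The right side has mean at most $22R^{4/3}m^{-1/6}\le1/T$. By Markov's inequality, its mean over $x$ is at most $T^{-1/2}$, except on a set of initializations of probability at most $T^{-1/2}$. Outside this set, the spare term in (2) absorbs the difference. The rest of the proof of Theorem 4.1(a) is unchanged. *End Proof.*

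### 5.2 Training without Early Stopping

Sufficient learning has a cost on a fixed dataset. Suppose its Gram matrix has least eigenvalue $\lambda_0>0$. Apply Theorem 4.1 to the empirical distribution, treating the observed labels as clean. It shows that SGD on APL, JAL or TNL fits every wrong label within $\operatorname{poly}(n,1/\lambda_0)$ steps. We now show that a small change to TNL prevents this.

Fix a small $\delta>0$, and define two functions.

- Let $\chi(0)=0$. Let $\chi'$ vanish outside $[\delta,1-\delta]$, equal $1/(1-3\delta)$ on $[2\delta,1-2\delta]$, and interpolate linearly in between. Thus $\chi$ rises from 0 to 1.
- Let $\sigma$ vanish on $(-\infty,1-2\delta]$. Let $\sigma'$ rise linearly from 0 to 1 on $[1-2\delta,1-\delta]$ and equal 1 afterwards.

In this section, $\psi_k=\chi(\nu_k)$, and $L^\circ$ denotes (7) with these $\psi_k$. Define

$$L^\delta(p,j)=L^\circ(p,j)-\sum_k\sigma(\psi_j-\psi_k). \tag{10}$$

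This loss is within $O(K\delta)$ of TNL everywhere. Note that $L^\circ(p,j)-L^\circ(p,k)=\psi_j-\psi_k$. So, when the prediction strongly favors class $k$, the new term replaces the gradient for label $j$ by the gradient for label $k$.

**Theorem 5.2.** *Let $K\ge3$, and assume (R) and (8). Suppose that for some $c_0,d>0$,*

$$\Pr_x\big(\|\varphi(x)-\varphi(x_0)\|\le r\big)\ge c_0r^d\qquad\text{for all }x_0\in\mathcal X,\ 0<r\le1. \tag{11}$$

*There is $\delta_0=\delta_0(K,B,\gamma,c_0,d)>0$ such that the following holds for each fixed $\delta\le\delta_0$. Run gradient flow on the empirical $L^\delta$ risk of $n$ independent noisy examples. With probability tending to one as $n\to\infty$, the model predicts the clean label for every $x\in\mathcal X$ at every time $t\ge T_0:=\delta^{-(d+2)}$.*

For example, the hypotheses on the inputs hold for the Laplace kernel when the classes are disjoint compact Lipschitz domains with density bounded below. That model can fit arbitrary labels on distinct inputs.

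*Proof.* The constants $c,C>0$ below depend only on $K,B,\gamma,c_0,d$. We take $\delta$ sufficiently small throughout. Define

$$\Gamma=\psi_y+\sum_{k\ne y}(1-\psi_k)\in[0,K].$$

If $\Gamma<1$, then $\psi_y<\psi_k$ for all $k\ne y$, so the prediction is correct.

The function $\Gamma$ is $C$-Lipschitz in $z$. By (R), different classes are at feature distance at least $\sqrt2/B$. Suppose that $\rho\ge\max(B,\|\theta\|)$. Then $\Gamma\ge\frac12\sup_x\Gamma$ on some ball of radius $c\sup_x\Gamma/\rho$ centered at an input. By (11),

$$\mathbb E\,\Gamma\ge c\,(\sup\nolimits_x\Gamma)^{d+1}/\rho^d. \tag{12}$$

*Step 1: a descent inequality.* Call an input *safe* if $S\le1/(10\delta)$ and $\nu_k\ge4K\delta$ for all $k\ne y$. At a safe input, $\psi_k>2\delta$ for $k\ne y$. So only the term $k=y$ can be nonzero in the sum in (10). Up to a constant, $\Phi$ is then a function of $\psi_y$ and the quantities $1-\psi_k$, with all partial derivatives in $[\gamma,1]$. After subtracting a constant that depends only on $x$,

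$$\gamma\Gamma\le\Phi\le\Gamma. \tag{13}$$

We claim that at a safe input, for $M\ge4\log K$,

$$-\mathsf D\Phi\ge\frac{\gamma\Gamma}{KS^2}-4Ke^{-M}. \tag{14}$$

Expand by (4), as in Theorem 4.6. The terms with $A$ are nonnegative. The terms with $Q$ sum to at least $-4Ke^{-M}$, since $\chi'\le2$.

Suppose first that $p_y\le1/2$. Then $Q\ge1$, so all terms are nonnegative. Also $\nu_y\ge10\delta(K-1)\log2\ge4K\delta$. Every class therefore has $\nu_k\ge4K\delta$, and the second most likely class $l$ has $\nu_l\in[2\delta,1-2\delta]$. So $\chi'(\nu_l)\ge1$. As in Theorem 4.6, its term is at least $\gamma/S^2$, which gives (14).

Suppose next that $p_y>1/2$. Then $A\ge1$ and $\nu_y\le1-1/K$. The function $\chi$ is convex on $[0,1-2\delta]$ and concave on $[2\delta,\infty)$. Hence

$$\nu_y\chi'(\nu_y)\ge\psi_y,\qquad (1-\nu_k)\chi'(\nu_k)\ge1-\psi_k\quad(k\ne y).$$

The terms with $A$ thus sum to at least $\gamma\Gamma/S$, which again gives (14).

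*Step 2: the population flow.* Suppose that all inputs are safe on $[0,t]$, where $t\ge2$. Take $M=4\log(Kt)$. Using (14), differentiate $\|\theta-M\theta^*\|^2$ as in Theorem 4.1(b). This shows that $\|\theta\|$ and $S$ are at most $C\log t$ on $[0,t]$, and that

$$\int_0^t\mathbb E\,\Gamma\,ds\le C\log^4t.$$

The risk is nonincreasing. So (13) and (12) give, at time $t$,

$$\mathbb E\,\Gamma\le\frac{C\log^4t}{t},\qquad (\sup\nolimits_x\Gamma)^{d+1}\le\frac{C\log^{d+4}t}{t}. \tag{15}$$

Choose $T_1\ge2$, independent of $\delta$, so that (15) implies $\sup_x\Gamma\le1/4$ for all $t\ge T_1$. The gradients are bounded uniformly in $\delta$. Hence $\|\theta\|\le C$ on $[0,T_1]$, and all inputs are safe on this interval.

Between $T_1$ and $T_0$, as long as all inputs have been safe, we have $\psi_k\ge3/4$ for $k\ne y$ and $S\le C\log(1/\delta)$. Both safety inequalities then hold with uniform slack. By continuity, all inputs remain safe until $T_0$. At that time, (15) gives

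$$\mathbb E\,\Gamma<\delta^{d+3/2},\qquad \sup\nolimits_x\Gamma<\delta,\qquad \|\theta\|<C\log(1/\delta). \tag{16}$$

*Step 3: passing to the sample.* For fixed $\delta$, the gradient of the loss in $z$ is bounded and globally Lipschitz. Along the population trajectory, the empirical and population gradients differ by $O(n^{-1/2})$ in mean. By Grönwall's inequality, the empirical trajectory at time $T_0$ converges in probability to the population trajectory. So, with probability tending to one, it satisfies (16) with $\mathbb E$ replaced by the sample mean $\hat{\mathbb E}$.

By (11), the feature set has a finite $r/2$-net for each $r>0$. Apply the law of large numbers to the balls of this net. For fixed $r\le1$, with probability tending to one, every ball of radius $r$ centered at an input has empirical mass at least $cr^d$. We use this for a radius $r=c\delta/\log(1/\delta)$.

*Step 4: all later times.* Consider the empirical flow after $T_0$, as long as $\sup_x\Gamma\le\delta$. Every wrong label $j$ has $\psi_j-\psi_y\ge1-\delta$. By (10), every training example therefore has gradient $\nabla L^\circ(p,y)$. The flow is exactly the gradient flow of $L^\circ$ on the *clean* labels. Condition (8) implies $\gamma\le\min(\lambda,1-\lambda)$, so $\gamma\Gamma\le L^\circ(p,y)\le\Gamma$. Since the clean empirical risk is nonincreasing,

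$$\hat{\mathbb E}\,\Gamma\le\delta^{d+3/2}/\gamma. \tag{17}$$

Now take $M=4\log(K/\delta)$. Only classes with $\nu_k\in[\delta,1-\delta]$ contribute to the gradient. For these classes, both numerators in (4) are nonnegative. This is clear when $Q\ge0$. When $Q<0$, it follows from $A>1$ and $|Q|\le Ke^{-M}\le\delta$. Hence $\|\theta-M\theta^*\|$ is nonincreasing, and $\|\theta\|\le C\log(1/\delta)$ throughout.

Suppose that $\sup_x\Gamma$ reaches $\delta$ at some first time. The argument for (12), with the empirical masses from Step 3, then gives

$$\hat{\mathbb E}\,\Gamma\ge c\,\delta^{d+1}/\log^d(1/\delta).$$

This contradicts (17) for small $\delta$. So $\sup_x\Gamma<\delta$ for all $t\ge T_0$. *End Proof.*

The loss in Theorem 5.2 depends neither on $n$ nor on the training time. Unlike Theorem 4.1, this result does not give bounds that are polynomial in $B$.

## 6. Conclusion

We proved that APL and JAL converge globally under uniform noise. Counterexamples show that the guarantee fails without NCE, with only two classes, or under asymmetric noise. Truncating NCE at $1/(K-1)$ gives an asymmetric loss that also converges under instance-dependent noise, and a small correction makes early stopping unnecessary.

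The results concern kernel models and networks near initialization, and we have not evaluated the new losses experimentally. Three cases remain open: the focal variant of NCE, networks that learn new features, and clean-label-dominant noise that admits no common threshold $\lambda$ in (8).
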